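# Approximability of Data Prefetching over Unreliable Links in Vehicular Cloud Systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** In a vehicular cloud system, roadside access points (APs) prefetch data for passing vehicles. Kim, Lim, and Krishnamachari stated a $(1-1/e)$ approximation guarantee for maximizing the expected number of successful deliveries. We study this problem when each AP stores $b$ of $u>b$ chunks and the link success rates are known and at most $p$. With $\sigma=b/u$, a deterministic polynomial-time algorithm comes arbitrarily close to the ratio $\alpha=(1-(1-p\sigma)^{1/\sigma})/p$. For fixed $b$, $u$, and $p\in(0,1]$, a randomized semidefinite algorithm exceeds $\alpha$ by $\Omega(p^{3/2}/\ln(e/p))$, with a constant depending on $u$. Conversely, for fixed $b$, $u$, and $\varepsilon>0$ and all sufficiently small $p$, exceeding $\alpha$ by $p^{3/2-\varepsilon}$ is NP-hard. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time ratio for fixed $b<u$ is $1-(1-\sigma)p/2+p^{3/2+o(1)}$ as $p\to0$.

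**Index Terms—** Approximation algorithm, data prefetching, hardness of approximation, roadside access point, semidefinite programming, vehicular cloud system (VCS).

## I. INTRODUCTION

Vehicles reach a cloud data center through brief contacts with roadside APs. A VCS makes use of these contacts by copying data to the APs in advance. An AP holds only part of the library, and a contact may fail. The operator must therefore choose between repeating a chunk along a route and using the space for other chunks.

In [1], Kim, Lim, and Krishnamachari formulated this choice as a binary optimization problem. For known link statistics, their main result is a $(1-1/e)$ approximation guarantee. Two better ratios are available in the literature. If an AP stores a fraction $\sigma$ of the library, the method of [5] gives $1-(1-\sigma)^{1/\sigma}$. If every link succeeds with probability $p$, the method of [7] gives $(1-e^{-p})/p$.

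In this paper, we allow unequal success rates bounded by $p$ and first obtain the ratio

$$\alpha=\alpha(p,\sigma)=\frac{1-(1-p\sigma)^{1/\sigma}}{p},\tag{1}$$

up to an arbitrarily small error. It exceeds both earlier ratios whenever $p<1$. For example, with $\sigma=3/5$ and $p=1/2$, the earlier ratios are about $0.783$ and $0.787$, whereas $\alpha\approx0.896$.

We then ask how far an efficient algorithm can go beyond (1). For fixed storage and library sizes, a strict improvement is possible at every fixed $p$, including $p=1$. As $p\to0$, the largest possible improvement is $p^{3/2+o(1)}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This determines both the leading constant of the unavoidable loss and the exponent of the next term.

Section II reviews earlier work, and Section III gives the model. Section IV states the main theorem and presents the algorithms. Section V gives the hardness results, and Section VI concludes. The longer proofs are in the appendices.

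## II. RELATED WORK

The prefetching objective is a weighted coverage function, and the storage constraints form a partition matroid. The ratio $1-1/e$ follows from pipage rounding [2] and the continuous greedy algorithm [3]. In [4], Shanmugam et al. obtained $1-(1-1/d)^d$ for wireless caching in which each user reaches at most $d$ helpers over identical links. We place no bound on route length.

One line of work exploits the storage ratio. In [5], Feldman et al. introduced the measured continuous greedy algorithm, which gives $1-(1-\sigma)^{1/\sigma}$ here. In [6], Filmus et al. studied coverage under a single cardinality constraint of density $\sigma$ by mixing a linear programming solution with the uniform solution. Their ratio equals that of [5] when $1/\sigma$ is an integer and is somewhat larger otherwise. They also obtained $0.7533$ at $\sigma=1/2$ by semidefinite programming. We do not claim to exceed their values for that problem when $p$ is close to 1.

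Another line exploits the shape of the objective. In [7], Barman et al. determined the approximability of a class of concave coverage problems. For a common success rate $p$, their ratio is $(1-e^{-p})/p$, and it is optimal when the density is unrestricted. In [8], Fahrbach et al. gave faster algorithms for concave coverage.

Several of our tools come from earlier work.

- Optimizing a concave function supplied by the rounding procedure follows Dughmi et al. [9]. Our first algorithm combines this idea with the uniform mixing of [6].
- Our semidefinite relaxation is of the standard type studied by Raghavendra [10]. Small Gaussian perturbations were used by Charikar and Wirth [11] and Håstad [12]. The new issue is how large the perturbation can be on long routes when some storage probabilities are almost 0 or 1.
- Our reductions use the projection games of Minzer and Zheng [13] and set systems in the style of Feige [14]. Proposition 5 is a routine adaptation of [7], [14], and the reductions for welfare maximization in [15], [16]. The reduction for Proposition 4 is, to our knowledge, new.

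## III. SYSTEM MODEL

We use the model of [1], with $u$ chunks, $v$ vehicles, and $w$ APs.

- Each AP stores at most $b$ chunks, where $1\le b<u$. We write $\sigma=b/u$.
- Requests and routes are known. A route is an arbitrary set of APs.
- A contact with AP $k$ succeeds with known probability $\theta_k\le p$, independently of the other APs on the route. APs with $\theta_k=0$ are discarded.

A *request* is a pair $(j,T)$ consisting of a chunk and the route of a vehicle that wants it. Let $x_{k,j}=1$ if AP $k$ stores chunk $j$, and let $x_{k,j}=0$ otherwise. The problem is to maximize

$$g(X)=\sum_{(j,T)}\Big(1-\prod_{k\in T}(1-\theta_kx_{k,j})\Big)\quad\text{subject to}\quad\sum_jx_{k,j}\le b\ \text{ for all }k.\tag{2}$$

Its optimum is denoted by OPT. A randomized algorithm has ratio $\rho$ if its output is always feasible and has expected value at least $\rho\,\mathrm{OPT}$.

We take $p\in(0,1]$ rational and put $L=\ln(e/p)$, so that $L\ge1$ and $pL\le1$. The symbols $O$, $\Omega$, and $\Theta$ hide positive constants that depend only on $u$. As usual, we ignore the arbitrarily small errors in solving semidefinite programs and sampling Gaussian variables.

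Three elementary facts are used repeatedly. First, the function $\theta\mapsto1-(1-\theta\sigma)^{1/\sigma}$ has value 0 and slope 1 at the origin, and its second derivative is $-(1-\sigma)(1-\theta\sigma)^{1/\sigma-2}$. It is therefore concave, and

$$1-\alpha=\Theta(p),\qquad \alpha=1-\tfrac12(1-\sigma)p+O(p^2).\tag{3}$$

Second, $\prod_k(1-\rho\theta_k)$ is convex in $\rho\in[0,1]$, which gives

$$1-\prod_k(1-\rho\theta_k)\ge\rho\Big(1-\prod_k(1-\theta_k)\Big).\tag{4}$$

Third, the convex function $\psi(t)=e^{-t}-1+t$ satisfies

$$\psi(t)\ge e^{-1}\min\{t^2,|t|\}.\tag{5}$$

Indeed, $\psi(t)/t^2$ is decreasing, $\psi(t)/t$ is increasing for $t>0$, and $\psi(1)=1/e$.

## IV. PROPOSED DATA PREFETCHING SCHEME

Our main result collects Propositions 1–4 below.

**Theorem 1.** Let $1\le b<u$, and consider problem (2) with all $\theta_k\le p$.

1. For every $\varepsilon>0$, a deterministic polynomial-time algorithm has ratio $\alpha-\varepsilon$. Here $b$, $u$, and $p$ may be part of the input.
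2. There is a constant $c_u>0$ such that, for every fixed $p\in(0,1]$, a randomized polynomial-time algorithm has ratio $\alpha+c_u\,p^{3/2}/\ln(e/p)$.
3. For every $\varepsilon>0$, there is a $p_0(u,\varepsilon)>0$ such that, for every fixed $p\le p_0$, achieving the ratio $\alpha+p^{3/2-\varepsilon}$ is NP-hard. This holds even if all $\theta_k=p$.

Consequently, if $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the supremum of randomized polynomial-time ratios for fixed $b$ and $u$ is

$$1-\frac{(1-\sigma)p}{2}+p^{3/2+o(1)}\qquad(p\to0).$$

### A. Deterministic Data Prefetching

For $\theta\in(0,1]$, define

$$\tau(\theta)=-\frac{\ln(1-\theta\sigma)}{\sigma},\qquad\beta(\theta)=\frac{(1-\theta\sigma)\tau(\theta)}{\theta},\qquad h_\theta(x)=\sigma+\beta(\theta)(x-\sigma).$$

The series $\beta(\theta)=1-\sum_{i\ge1}(\theta\sigma)^i/(i(i+1))$ shows that

$$1-\sigma\le\beta(\theta)\le1-\theta\sigma/2.\tag{6}$$

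Thus $h_\theta$ maps $[0,1]$ into itself and preserves a row sum of $b$. Direct substitution gives

$$1-\theta h_\theta(x)=e^{-\tau(\theta)x}(1-t)e^{t}\le e^{-\tau(\theta)x},\qquad t=\tau(\theta)(x-\sigma).\tag{7}$$

**Algorithm 1** Deterministic prefetching

1. Over all $x\in[0,1]^{w\times u}$ with row sums $b$, maximize to within a factor $1-\varepsilon$ the concave function
$$\Psi(x)=\sum_{(j,T)}\Big(1-\exp\Big(-\sum_{k\in T}\tau(\theta_k)x_{k,j}\Big)\Big).$$
2. Set $z_{k,j}=h_{\theta_k}(x_{k,j})$.
3. For $k=1,\dots,w$, replace row $k$ of $z$ by the indicator of the $b$ chunks with the largest current values of $\partial g/\partial z_{k,j}$.

**Proposition 1.** Algorithm 1 runs in polynomial time and has ratio $(1-\varepsilon)\alpha$.

*Proof:* Line 1 is a convex optimization problem. By (7), $g(z)\ge\Psi(x)$ after line 2. Each request involves at most one entry of each row, so $g$ is affine in each row and line 3 does not decrease it.

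By concavity, $1-e^{-\tau(\theta)}=1-(1-\theta\sigma)^{1/\sigma}\ge\alpha\theta$ for $\theta\le p$. Hence (4) gives $\Psi(X)\ge\alpha g(X)$ for every binary $X$. Since $g$ is nondecreasing, some optimal $X$ has all row sums equal to $b$. Therefore $\max\Psi\ge\alpha\,\mathrm{OPT}$. ∎

*Remark:* The bound $1-1/e$ stated in [1] is attainable, but it does not hold for the greedy algorithm given there. Let $u=2$, $b=1$, and all $\theta_k=1$, and take at least three disjoint copies of the following two-AP system. Chunk 1 is requested by $t+1$ vehicles passing both APs and by one vehicle passing only the first. Chunk 2 is requested by $t$ vehicles passing only the first AP. The best initial triple and the subsequent greedy steps place chunk 1 at every first AP. This yields $t+2$ per copy, whereas $2t+1$ is feasible.

### B. Semidefinite-Programming-Based Data Prefetching

Inequality (7) is tight only at $x=\sigma$. Near that point, we gain by making APs on a common route negatively correlated. We first remove the differences between the success rates.

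**Proposition 2.** Fix $p$ and $\varepsilon>0$. A polynomial-time algorithm with ratio $\rho$ for weighted requests and all $\theta_k=p$ yields a randomized one with ratio $\rho-3\varepsilon$ for all $\theta_k\le p$.

*Proof:* For a request $(j,T)$, let $T'$ contain each $k\in T$ independently with probability $\theta_k/p$. The value of the request is

$$\mathbb E\Big[1-\prod_{k\in T'}(1-px_{k,j})\Big].$$

Let $\varpi=\Pr[T'\ne\emptyset]$. Replace the request by $N$ independent samples of $T'$ conditioned on being nonempty, each of weight $\varpi/N$. Such a sample is obtained by drawing its first element and then the later elements independently.

Apply Hoeffding's inequality and a union bound over the requests and the $2^w$ possible columns. For a polynomial $N$, with probability at least $1-\varepsilon$, every request has error at most $\varepsilon p\sigma\varpi$ under every placement. Storing everywhere the $b$ chunks with the largest total $\varpi$ shows that $\mathrm{OPT}\ge p\sigma\sum\varpi$. The total error is thus at most $\varepsilon\,\mathrm{OPT}$ under every placement, which proves the claim. ∎

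Assume now that all $\theta_k=p$, and write $\tau=\tau(p)=\Theta(p)$. The algorithm uses a small constant $c_1$, a large constant $C_0$, and a small constant $\eta$. They depend only on $u$ and are chosen in this order in Appendix A. Put

$$n_0=\frac{C_0L}{p^2},\qquad x_0=\frac{\sqrt p}{2u},\qquad\lambda^2=\frac{\eta x_0}{L}.$$

The relaxation has a unit vector $\mathbf y_0$ and vectors $\mathbf y_{k,j}$ with

$$x_{k,j}=\langle\mathbf y_0,\mathbf y_{k,j}\rangle=\|\mathbf y_{k,j}\|^2,\qquad\sum_j\mathbf y_{k,j}=b\,\mathbf y_0.$$

For each request $(j,T)$ with $|T|\le n_0$, it also has a distribution of binary variables $(X_k)_{k\in T}$ such that $\mathbb E X_kX_l=\langle\mathbf y_{k,j},\mathbf y_{l,j}\rangle$ for all $k,l\in T$. The relaxed value of this request is

$$U=\mathbb E\big[1-(1-p)^{\sum_kX_k}\big].$$

For longer routes, set $U=1$. We maximize the weighted sum of the values $U$. This is a semidefinite program of polynomial size for fixed $p$. Its optimum is at least OPT, because a placement with full rows gives the feasible vectors $\mathbf y_{k,j}=x_{k,j}\mathbf y_0$.

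Let $\phi_{k,j}=\mathbf y_{k,j}-x_{k,j}\mathbf y_0$. Then $\sum_j\phi_{k,j}=0$ and $\|\phi_{k,j}\|^2=x_{k,j}(1-x_{k,j})$. Call an entry *extreme* if $\min\{x_{k,j},1-x_{k,j}\}\le x_0$. Call an AP *skewed* if it has an extreme entry.

**Algorithm 2** Prefetching with a Gaussian perturbation

1. Solve the relaxation. Set
$$d_k=\frac1u\sum_j(x_{k,j}-\sigma)^2,\qquad a_{k,j}=h_p(x_{k,j})+c_1p\big(d_k-(x_{k,j}-\sigma)^2\big).$$
2. Start with $\tilde\phi=\phi$, and modify the row of each skewed AP as follows.
   - If its nonextreme entries $x_{k,j}$ sum to at most $ux_0$, set all vectors of the row to zero.
   - Otherwise, add the vectors of the extreme entries to the vector of the largest nonextreme entry, and then set the former to zero.
3. Draw one standard Gaussian vector $\Gamma$, and set $\xi_{k,j}=\lambda\langle\Gamma,\tilde\phi_{k,j}\rangle$.
4. If $|\xi_{k,j}|\le\frac12\min\{a_{k,j},1-a_{k,j}\}$ for all $j$, set $z_{k,j}=a_{k,j}+\xi_{k,j}$ throughout row $k$. Otherwise, *reject* the perturbation of this row and set $z_{k,j}=a_{k,j}$.
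5. Independently at each AP $k$, draw $b$ chunks with inclusion probabilities $z_{k,j}$, for example by systematic sampling.

**Proposition 3.** Algorithm 2 always returns a feasible placement. It serves each request with probability at least $\alpha'U$, where $\alpha'=\alpha+\Omega(p^{3/2}/L)$.

The proof is in Appendix A. Taking $\varepsilon=(\alpha'-\alpha)/6$ in Proposition 2 then gives part 2 of Theorem 1.

## V. PERFORMANCE LIMITS

A *projection game* with alphabet size $q$ consists of a distribution on the edges $(B,A)$ of a bipartite graph and a map $\pi:[q]\to[q]$ for each edge. A labeling $\ell$ satisfies an edge if $\pi(\ell(B))=\ell(A)$. The value of the game is the largest probability with which a labeling satisfies a random edge. We use the following published result.

**Theorem 2 (Minzer and Zheng [13]).** For every $\varepsilon>0$, every sufficiently large power of two $q$, and every $\kappa>0$, it is NP-hard to distinguish projection games with alphabet size $q$ and value at least $1-\kappa$ from those with value at most $q^{-1+\varepsilon}$.

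**Proposition 4.** Let $b<u$, $p\le1/u$, and $q\le1/p$ be fixed. Distinguishing projection games with alphabet size $q$ and value at least $1-p$ from those with value at most $\delta$ reduces in polynomial time to approximating (2), with all $\theta_k=p$, within

$$1-\tfrac12(1-\sigma)p+O(p\delta+p^2q).\tag{8}$$

The proof is in Appendix B. Choose a power of two $q\in[p^{-1/2},2p^{-1/2})$ and $\delta=q^{-1+\varepsilon}$, where we may assume $\varepsilon<1$. By (3), expression (8) is at most $\alpha+O(p^{3/2-\varepsilon/2})$. Theorem 2 now gives part 3 of Theorem 1.

For completeness, we also show that (1) is asymptotically optimal at every fixed $p$ as $\sigma\to0$. The proof is in Appendix C.

**Proposition 5.** For every $p\in(0,1]$ and $\varepsilon>0$, achieving the ratio $(1-e^{-p})/p+\varepsilon$ is NP-hard for all fixed $b$ and $u$ with $u/b$ sufficiently large.

## VI. CONCLUSION

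We have studied prefetching with known success rates and equal storage sizes. A deterministic algorithm approaches the ratio (1), and for fixed parameters, a semidefinite algorithm strictly exceeds it. For fixed storage and library sizes, the algorithmic and hardness bounds agree as $p\to0$ on the leading loss $(1-\sigma)p/2$ and on the exponent $3/2$ of the correction. The exact threshold for a given $p$, $b$, and $u$ remains undetermined.

## APPENDIX A
## APPROXIMATION OF THE SEMIDEFINITE ALGORITHM

Until $\eta$ is fixed at the end of the proof, the hidden constants do not depend on it.

*1) Base probabilities:* By (6), $h_p(x)=\Omega(x+p)$ and $1-h_p(x)=\Omega(1-x+p)$. Hence

$$1-ph_p(x)\ge\max\{1-p,\,1-h_p(x)\}=\Omega(1).$$

In (7), we have $-u\le t<1$. On this interval, $\ln(1-t)+t$ has second derivative at most $-(1+u)^{-2}$. Thus

$$1-ph_p(x)\le\exp\big(-\tau x-\Omega(p^2)(x-\sigma)^2\big).$$

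Passing from $h_p(x_{k,j})$ to $a_{k,j}$ multiplies the left side by at most $\exp(-c_1p^2d_k+O(c_1)p^2(x_{k,j}-\sigma)^2)$. For a sufficiently small $c_1$, we therefore have

$$a_{k,j}=\Omega(x_{k,j}+p),\qquad1-a_{k,j}=\Omega(1-x_{k,j}+p),\tag{9}$$

$$\Omega(1)\le1-pa_{k,j}\le\exp(-\tau x_{k,j}-c_1p^2d_k).\tag{10}$$

The rows of $a$ sum to $b$, and those of $\tilde\phi$ sum to zero. Hence $z$ has entries in $[0,1]$ and row sums $b$, and the output is feasible.

*2) Modified vectors:* An extreme entry differs from $\sigma$ by at least $1/(2u)$, so every skewed AP has $d_k=\Omega(1)$. The nonextreme entries of a row sum to within $ux_0\le1/2$ of an integer. In the second case of line 2, their sum is therefore at least $1/2$, and the largest is at least $1/(2u)$. Its vector changes by at most $u\sqrt{x_0}$ in norm. Every entry can thus be assigned one of the following types.

- Type 0: the AP is skewed, $x_{k,j}\le ux_0$, and $\tilde\phi_{k,j}=0$.
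- Type 1: $x_{k,j}>x_0$ and $\tilde\phi_{k,j}=\phi_{k,j}$.
- Type 2: the AP is skewed, $x_{k,j}\ge1/(2u)$, and $\|\tilde\phi_{k,j}-\phi_{k,j}\|^2=O(x_0)$.

Moreover, $\tilde\phi_{k,j}=0$ at extreme entries, and always

$$\|\tilde\phi_{k,j}\|^2=O\big(x_{k,j}(1-x_{k,j})\big),\qquad d_k+\|\tilde\phi_{k,j}\|^2=\Omega(1).\tag{11}$$

For an AP that is not skewed, the second bound follows from $d_k\ge(x_{k,j}-\sigma)^2/u$. By (9), (11), and the Gaussian tail bound, a row is rejected with probability at most

$$P_{\rm rej}=2u\exp\big(-\Omega(x_0/\lambda^2)\big)=2u\exp\big(-\Omega(L/\eta)\big).\tag{12}$$

*3) Long routes:* Fix a request $(j,T)$ with $T\neq\emptyset$, and suppress the index $j$. Put

$$n=|T|,\qquad m=\tau\sum_{k\in T}x_k,\qquad\Delta=\sum_{k\in T}d_k.$$

The route contains $O(\Delta)$ skewed APs. Its failure probability is $F=\mathbb E\prod_{k\in T}(1-pz_k)$.

Since $z_k\ge a_k/2$, (9) gives $F\le\exp(-\Omega(m+p^2n))$. By (3), we can choose $C_0$ so that $F\le(1-\alpha)/2$ whenever $m>C_0L$ or $n>n_0$. We will have $\alpha'\le(1+\alpha)/2$, so the proposition holds for these requests. From now on, assume that $m\le C_0L$ and $n\le n_0$.

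*4) Variance bound:* Under the distribution supplied by the relaxation, let

$$Z=\tau\sum_{k\in T}X_k,\qquad D=Z-m,\qquad\Lambda=\ln\mathbb Ee^{-D}\ge0.$$

We first show that

$$\mathbb E\min\{D^2,|D|\}\le6\Lambda.\tag{13}$$

If $\Lambda\le1$, then $\mathbb E\psi(D)=e^\Lambda-1\le2\Lambda$, and (5) applies. If $\Lambda>1$, then $\mathbb ED=0$ and Jensen's inequality give

$$\mathbb E|D|=2\,\mathbb E\max\{-D,0\}\le2\ln(1+e^\Lambda)\le4\Lambda.$$

Split $T$ into the set $T_0$ of type-0 entries and the remainder $T_1$. Write $Z=Z_0+Z_1$ accordingly, with means $m_0$ and $m_1$, and let $Y=Z_1-m_1$. Then $m_0=O(px_0\Delta)$. Since $x_k\ge x_0$ on $T_1$, we have

$$-m\le Y\le m/x_0,\qquad Y-D=m_0-Z_0.$$

There are three cases.

- If $|Y|\le2|D|$, then $Y^2\le\min\{4D^2,\,2|D|m/x_0\}$.
- If $Y>2|D|$, then $Y<2m_0$, so $Y^2\le4mm_0$.
- If $Y<-2|D|$, then $|Y|<2Z_0$, so $Y^2\le2mZ_0$.

The inner products of the vectors $\phi_k$ are the covariances of the variables $X_k$. Taking expectations and using (13), we obtain

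$$\tau^2\Big\|\sum_{k\in T_1}\phi_k\Big\|^2=\mathbb EY^2=O\big(L\Lambda/x_0+pLx_0\Delta\big).\tag{14}$$

Let $s_k=p/(1-pa_k)$ and $s=p/(1-p\sigma)$. Both are $\Theta(p)$. We decompose

$$\sum_{k\in T}s_k\tilde\phi_k=\sum_{k\in T}(s_k-s)\tilde\phi_k+s\sum_{k\in T_1}(\tilde\phi_k-\phi_k)+s\sum_{k\in T_1}\phi_k.$$

For the first sum, $|a_k-\sigma|=O(\sqrt{d_k})$ gives $|s_k-s|=O(p^2\sqrt{d_k})$. By (11) and the Cauchy–Schwarz inequality, its squared norm is

$$O\Big(p^4\Delta\sum_kx_k\Big)=O(p^3L\Delta)=O(p^2\Delta).$$

Only type-2 entries contribute to the second sum. Their number is both $O(\Delta)$ and $O(L/p)$, so its squared norm is $O(pLx_0\Delta)$. The third sum is bounded by (14). Since $\lambda^2=\eta x_0/L$ and $x_0^2\le p$, it follows that

$$\lambda^2\Big\|\sum_{k\in T}s_k\tilde\phi_k\Big\|^2=O(\eta)(\Lambda+p^2\Delta).\tag{15}$$

*5) Failure probability:* If no row on the route is rejected, then $1-pz_k=(1-pa_k)(1-s_k\xi_k)$ with $|s_k\xi_k|\le1/2$. For $|t|\le1/2$, we have $1-t\le e^{-t-t^2/3}$. Hence (10) gives

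$$F\le e^{-m-c_1p^2\Delta}\;\mathbb E\exp\Big(-\sum_ks_k\xi_k-\frac13\sum_ks_k^2\xi_k^2\Big)+n_0P_{\rm rej}.$$

Let $\Sigma$ be the covariance matrix of the Gaussian vector $(s_k\xi_k)_{k\in T}$. By the Cauchy–Schwarz inequality, the expectation is at most

$$\exp\Big(\lambda^2\Big\|\sum_ks_k\tilde\phi_k\Big\|^2\Big)\det\big(I+\tfrac43\Sigma\big)^{-1/4}.$$

We have $\lambda^2p^2\sum_k\|\tilde\phi_k\|^2\le\operatorname{tr}\Sigma=O(\lambda^2pm)=O(\eta)$. For small $\eta$, the determinant factor is therefore at most

$$\big(1+\tfrac43\operatorname{tr}\Sigma\big)^{-1/4}\le e^{-\operatorname{tr}\Sigma/6}.$$

Also, for small $\eta$, the quantity in (15) is at most $\Lambda+c_1p^2\Delta/2$. Using the second bound in (11) and $\lambda\le1$, we conclude that

$$F\le e^{\Lambda-m-2\gamma n}+n_0P_{\rm rej},\qquad\gamma=c_2\lambda^2p^2,\tag{16}$$

where $c_2>0$ depends only on $u$.

Define

$$\alpha'=\frac{1-e^{-\tau-\gamma}}p=\alpha+\Theta\big(\eta p^{3/2}/L\big).$$

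By (3), $\alpha'\le(1+\alpha)/2$ for small $\eta$. From $m\le\tau n$, $\Lambda\ge0$, Jensen's inequality, and (4), we get

$$e^{\Lambda-m-\gamma n}\le\big(\mathbb Ee^{-Z}\big)^{1+\gamma/\tau}\le\mathbb E\,(1-\alpha'p)^{\sum_kX_k}\le1-\alpha'U.$$

Thus (16) yields $F\le e^{-\gamma}(1-\alpha'U)+n_0P_{\rm rej}$. Finally,

$$(1-e^{-\gamma})(1-\alpha')=\Omega\big(\eta p^{7/2}/L\big).$$

By (12) and $p=e^{1-L}$, this exceeds $n_0P_{\rm rej}$ for all $L\ge1$ once $\eta$ is sufficiently small. Hence $F\le1-\alpha'U$. ∎

## APPENDIX B
## HARDNESS FOR SMALL SUCCESS RATES

*1) Construction:* Identify the chunks with $\mathbb Z_u$. Let $I(i)=\{i+1,\dots,i+b\}$, and note that $i\notin I(i)$. All APs have success rate $p$. They are arranged in disjoint *groups* of $n=\lceil1/p\rceil$ APs. Put $\nu=-n\ln(1-p)\in[1,3]$. If a fraction $f$ of a group stores a chunk, a vehicle passing the whole group misses that chunk with probability $e^{-\nu f}$.

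There is a group $(A,\zeta)$ for each vertex $A$ and each $\zeta\in\mathbb Z_u^q$. There is also a group $(B,r,j)$ for each vertex $B$, label $r$, and chunk $j$. Set

$$\omega=3e^\nu p/\sigma,\qquad\omega'=\omega e^{-\nu}\nu(2-\sigma).$$

Draw an edge $(B,A)$ with its map $\pi$, a uniform chunk $j$, and a uniform $\zeta$. Generate the following requests, multiplying each stated weight by the probability of the random choices.

- (R1) Request $j$ with weight $1/(bp)$. The route has one independent uniform AP from each of the $u$ groups $(A,\zeta+i\mathbf 1)$, $i\in\mathbb Z_u$.
- (R2) Request $j$ with weight $\omega$. The route consists of the group $(A,\zeta)$ and all groups $(B,r,j)$ with $j\notin I(\zeta_{\pi(r)})$.
- (R3) Request $j$ with weight $\omega$. The route consists of all $q$ groups $(B,r,j)$.
- (R4) For each $r\in[q]$ and $j'\in I(j)$, request $j'$ with weight $\omega'/p$. The route is one uniform AP of $(B,r,j)$.

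The instance has polynomial size. Rounding the weights to a common inverse-polynomial grid changes all values by $O(p^2)$. Repeating vehicles then gives an unweighted instance of (2), up to scaling. Define

$$W_1=\frac{1-(1-p)^b}{bp}=1-\frac{(b-1)p}2+O(p^2),$$

$$W_2=2\omega(1-e^{-\nu})+\omega'(bq-1)=O(pq).$$

*2) Completeness:* Suppose that $\ell$ satisfies a random edge with probability at least $1-p$. Let every AP of $(A,\zeta)$ store $I(\zeta_{\ell(A)})$. Let every AP of $(B,r,j)$ store $I(j)$, except that one of these chunks is replaced by $j$ when $r=\ell(B)$.

Exactly $b$ APs store $j$ on each (R1) route. Exactly one group stores $j$ on each (R3) route, and the same holds on each (R2) route whose edge is satisfied. The (R4) requests contribute $\omega'(bq-1)$. Therefore,

$$\mathrm{OPT}\ge W_1+W_2-O(p^2).\tag{17}$$

*3) Value of an arbitrary placement:* Let $f_{A,j}(\zeta)$ and $y_{B,j}(r)$ be the fractions of the groups $(A,\zeta)$ and $(B,r,j)$ that store $j$. We suppress the subscripts. Let $\mu$ and $V$ be the mean and variance of $f$ over $\zeta$, and let $|y|=\sum_ry(r)$. The storage constraint gives $\mathbb E\mu\le\sigma$.

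For fixed $A$ and $j$, put $f_i=f(\zeta+i\mathbf 1)$. Then

$$2\,\mathbb E\sum_{i<l}f_if_l=\mathbb E\Big(\sum_if_i\Big)^2-u(\mu^2+V)\ge u(u-1)\mu^2-uV.$$

Expand $1-\prod_i(1-pf_i)$ to second order in $p$. The function $\mu-p(u-1)\mu^2/2$ is concave and increasing on $[0,1]$. Hence (R1) contributes at most

$$\frac1\sigma\,\mathbb E\Big[\mu-\frac{p(u-1)\mu^2}2+\frac{pV}2\Big]+O(p^2)\le W_1-\frac{(1-\sigma)p}2+\frac p{2\sigma}\mathbb EV+O(p^2).\tag{18}$$

Next, define

$$D_2=f(\zeta)+\sum_ry(r)\,\mathbf 1[j\notin I(\zeta_{\pi(r)})]-1,\qquad D_3=|y|-1.$$

The requests (R2) and (R3) succeed with probability

$$1-e^{-\nu(1+D)}=1-e^{-\nu}+e^{-\nu}\big(\nu D-\psi(\nu D)\big),$$

with $D=D_2$ and $D=D_3$, respectively. An AP that stores $j$ holds at most $b-1$ chunks of $I(j)$. Thus (R4) contributes at most $\omega'(bq-1-\mathbb ED_3)$.

We have $\mathbb ED_2\le(1-\sigma)\mathbb ED_3$. By the choice of $\omega'$, the linear terms therefore have a nonpositive sum. Since $\psi(\nu D)\ge\psi(D)$, the requests (R2)–(R4) together contribute at most

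$$W_2-\frac{3p}\sigma\big(\mathbb E\psi(D_2)+\mathbb E\psi(D_3)\big).\tag{19}$$

*4) Soundness:* Suppose that the game has value at most $\delta$. We claim that

$$\tfrac12\mathbb EV\le\delta+e\,\mathbb E\psi(D_2)+\mathbb E\psi(D_3).\tag{20}$$

Let $y'=y$ if $|y|\le2$, and let $y'=2y/|y|$ otherwise. Fix $A$ and $j$, and write $\mathbb E_{B|A}$ for the average over the edges at $A$. Define

$$P(t)=\mathbb E_{B|A}\sum_{r:\pi(r)=t}y'(r),\qquad G(\zeta)=\sum_tP(t)\,\mathbf 1[j\notin I(\zeta_t)].$$

Then $\bar D=\mathbb E_{B|A}D_2$ has the form $f+G+H-1$, where $H\ge0$ is the contribution of $y-y'$. Since $\psi(t)\ge\max\{t-1,0\}$,

$$\mathbb E_\zeta H\le\mathbb E_{B|A}\max\{|y|-2,0\}\le\mathbb E_{B|A}\psi(D_3).$$

The coordinates of $\zeta$ are independent and $\sum_tP(t)\le2$. Consequently,

$$\operatorname{Var}G=\sigma(1-\sigma)\sum_tP(t)^2\le\tfrac12\max_tP(t).$$

For this $j$, label each $B$ at random so that label $r$ has probability at least $y'(r)/2$. Label each $A$ by a maximizer of its function $P$. The expected value of this labeling is at least $\mathbb E_A\max_tP(t)/2$. Hence $\mathbb E_A\operatorname{Var}G\le\delta$.

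Since $|f-\mu|\le1$, we have pointwise

$$(f-\mu)\bar D\le\tfrac14(f-\mu)^2+\min\{\bar D^2,|\bar D|\}.$$

Using (5), we obtain

$$\begin{aligned}V&=\operatorname{Cov}(f,\bar D)-\operatorname{Cov}(f,G)-\operatorname{Cov}(f,H)\\&\le\Big(\frac V4+e\,\mathbb E_\zeta\psi(\bar D)\Big)+\Big(\frac V4+\operatorname{Var}G\Big)+\mathbb E_\zeta H.\end{aligned}$$

Averaging over $A$ and $j$ and applying Jensen's inequality to $\psi$ proves (20).

Adding (18) and (19) and using (20) gives

$$\mathrm{OPT}\le W_1+W_2-\tfrac12(1-\sigma)p+O(p\delta+p^2).$$

Since $1/2\le W_1+W_2\le1+O(pq)$, comparison with (17) yields (8). ∎

## APPENDIX C
## HARDNESS FOR SMALL STORAGE RATIOS

Take a game from Theorem 2 with completeness $1-\kappa$, soundness $\delta$, and alphabet $\mathbb Z_q$, and let $u\ge bq$. Divide $bq$ of the chunks into classes $c\in\mathbb Z_q$ of size $b$. The APs are the pairs $(B,r)$, each with success rate $p$.

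Fix an integer $K$. To generate a request, draw a uniform chunk $j$ among these $bq$, and let $c$ be its class. Draw a vertex $A$, then $K$ independent edges $(B_i,A)$ at $A$ with maps $\pi_i$, and a uniform $\zeta\in[K]^q$. The route is

$$\{(B_i,r+c):\ \zeta_{\pi_i(r)}=i\}.$$

The weights are removed as in Appendix B.

If $\ell$ has value at least $1-\kappa$, let $(B,r)$ store class $r-\ell(B)$. When all $K$ edges are satisfied, the route contains an AP that stores $j$. Thus $\mathrm{OPT}\ge p(1-K\kappa)$.

Suppose instead that the game has value at most $\delta$. For any placement, define the lists

$$Q_j(B)=\{r:(B,r+c)\text{ stores }j\}.$$

Their average size over $j$ is at most 1. Hence some $Q_j(B_i)$ has size greater than $t$ with probability at most $K/t$.

For fixed $j$, choose a uniform label from each nonempty list. Two independent edges at a random $A$ give the same projected label with probability at most $\delta$, since otherwise a most frequent projected label at each $A$ would give a labeling of value greater than $\delta$. Therefore, the probability that two of the $K$ lists have size at most $t$ and intersecting projections is at most $K^2t^2\delta$.

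When the projections are disjoint, different lists depend on different coordinates of $\zeta$. A set of $n$ labels of one list with a common projection contributes the factor $1-1/K+(1-p)^n/K\ge(1-p/K)^n$ to the failure probability. The success probability is then at most $1-(1-p/K)^{\sum_i|Q_j(B_i)|}$. Jensen's inequality gives

$$\mathrm{OPT}\le1-(1-p/K)^K+K/t+K^2t^2\delta.$$

Choosing $K$ large, then $t$ large, and then $\delta$ and $\kappa$ small proves Proposition 5. ∎
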